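# An Entropy Criterion for Tracking a Drifting Minimum under Almost Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—The minimum point of an unknown smooth strongly convex functional moves with bounded increments. One value of the functional is measured per step, in arbitrary bounded noise that is independent of the current trial perturbation. Bounds on the curvature, the increments, and the noise are known, and the two curvature bounds are distinct. For stationary ergodic increments, it is proved that the residual can be made to tend to zero outside a set of steps of zero density if and only if the increments have zero Kolmogorov–Sinai entropy, whatever their size. One algorithm does this for all such drifts, without a model of the drift. For every drift with stationary ergodic increments, the best attainable time average of the truncated fourth power of the residual is given by a rate–distortion functional of that drift. This holds up to logarithms, constants depending on the condition number, and an unavoidable factor of the dimension. The algorithm is recurrent but is not claimed to be computationally efficient.

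## 1. INTRODUCTION

The best operating point of a plant often moves, and noisy values of the performance index may be the only information about it. Stochastic approximation with simultaneous trial input perturbation [2–4] suits this situation. It needs very few measurements per step and tolerates noise that has no statistical properties at all.

Vakhitov, Granichin, and Gurevich [1] applied this approach to a minimum drifting with bounded speed; see also [5]. They closed with two tasks: to find an efficient asymptotic bound on the residual, and to weaken the uniform restriction on the drift, for instance by the polynomial models of [6]. Behind both stands one question. Which property of the drift determines how accurately it can be tracked?

The usual answers concern the amount of motion: the speed [1, 5], the variation of the functionals [7], the path length, or the number of switches [8]. Such quantities describe the worst member of a class. They do not distinguish a fast regular motion from a fast erratic one, and they give no vanishing error for either.

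The closest earlier result is due to Min and Russo [9]. For a bandit problem driven by a known random process, they bound the regret from above through the entropy rate, or the rate–distortion function, of the optimal actions. They also give a lower bound for a particular family of problems. Zero entropy appears as a condition for perfect filtering in [10], and universal prediction of binary sequences from noisy data is studied in [11].

The present paper proves a two-sided law for the tracking problem. The upper bound is attained by one algorithm that knows neither the functionals nor the law of the drift, under almost arbitrary noise. The lower bound holds for *each* drift with bounded stationary increments, even when its law is known. Together they give a necessary and sufficient condition for exact tracking. To my knowledge, neither the law nor the condition was known.

Several tools are borrowed. The reweighting of hypotheses descends from probabilistic bisection [12], sleeping experts [13], and second-order exponential weighting [14]. Smoothing over a sphere is used as in [15], and the mixture over block descriptions follows universal coding [16]. The lower bound rests on the principle of [17] that a small error leaves little information to be gained. The main new element is a nested system of probing centers, which makes the gain of information at least proportional to the fourth power of the residual, up to logarithms, at all scales below the noise level.

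Section 2 states the problem, and Section 3 describes the algorithm. The theorems are formulated in Section 4, illustrated in Section 5, and proved in the Appendix.

## 2. FORMULATION OF THE PROBLEM

Each step $n=1,2,\ldots$ has three stages. First, the algorithm announces an estimate $\hat\theta_n\in\mathbb R^d$. Next, the environment chooses a function $f_n$ with minimum point $\theta_n$ and a number $v_n$. It may use the whole past, including $\hat\theta_n$. Finally, the algorithm draws a point $x_n$ and measures

$$y_n=f_n(x_n)+v_n. \tag{1}$$

A preliminary measurement $y_0$ is made at $x_0=0$. The following conditions are assumed, with known positive constants $\mu,M,A,\sigma$.

(**A**) The function $f_n$ is continuously differentiable, $f_n(\theta_n)=0$, and $\langle\nabla f_n(x),x-\theta_n\rangle\ge\mu\|x-\theta_n\|^2$.

(**B**) $\|\nabla f_n(x)\|\le M\|x-\theta_n\|$.

(**C**) The increments $\zeta_n=\theta_n-\theta_{n-1}$ satisfy $\|\zeta_n\|\le A$.

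(**D**) $|v_n|\le\sigma$.

(**E**) The randomization used to draw $x_n$ is independent of the past and of $f_n,v_n$.

Such an environment is called *admissible*. It is called *passive* if the whole sequence $(f_n,v_n)$ is generated independently of the algorithm.

An unknown bounded minimum value can be included in $v_n$. The constant $A$ need not be small, and the shape of $f_n$ may change arbitrarily from step to step. On the other hand, [1] admits a random argument in the functional and bounds only the differences of the noise. These two features are not treated here.

Conditions (**A**) and (**B**) imply

$$\tfrac\mu2\|x-\theta_n\|^2\le f_n(x)\le\tfrac M2\|x-\theta_n\|^2. \tag{2}$$

We put $\kappa=M/\mu$ and $\rho=\sqrt{\sigma/M}$. At distance $\rho$ from the minimum, the functional becomes comparable with the noise. The residual $e_n=\hat\theta_n-\theta_n$ is measured by

$$\ell(z)=\min\{1,\|z\|^4/\rho^4\},\qquad \mathcal E_T=\frac1T\sum_{n=1}^T\ell(e_n).$$

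The same notation $\ell$ is used for scalar arguments.

**Definition 1.** The drift is *tracked exactly* if $\mathcal E_T\to0$ almost surely. Equivalently, $e_n\to0$ outside a set of steps of zero density.

Unlike the criterion of [1], this one averages over time. Isolated unpredictable jumps, which no algorithm can anticipate, therefore do not count.

Let $\nu$ be a stationary law of increments satisfying (**C**), and let $S_n=\zeta_1+\dots+\zeta_n$.

**Definition 2.** The *complexity of the drift* at price $\lambda>0$ is

$$D_\nu(\lambda)=\liminf_{L\to\infty}\frac1L\inf_U\Big\{E\sum_{n=1}^L\ell(S_n-U_n)+\lambda I(S_1,\dots,S_L;U)\Big\}. \tag{3}$$

Here $U=(U_1,\dots,U_L)$ ranges over all random vectors jointly distributed with the drift, and $I$ is mutual information in nats.

This is the Lagrange form of Shannon's rate–distortion function. Clearly,
$$D_\nu(1)\le D_\nu(d)\le\min\{1,dD_\nu(1)\}.$$

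The Kolmogorov–Sinai entropy $h(\nu)$ is the supremum of the entropy rates of the processes $P(\zeta_n)$ over Borel functions $P$ with finitely many values.

Below, $c$ and $C$ denote positive constants depending only on $\kappa$, and

$$\Lambda(\varepsilon)=\ln(3+d+A/\rho+1/\varepsilon).$$

The product $\varepsilon\Lambda^2(\varepsilon)$ is taken to be zero at $\varepsilon=0$.

## 3. ESTIMATION ALGORITHM

Fix a probability measure $\pi$ on hypothetical trajectories $u=(u_1,u_2,\dots)$. The algorithm stores a probability measure $w_n$ on trajectories and a ball with center $g_n$ and radius $R_n$. Initially,
$$w_1=\pi,\qquad g_1=0,\qquad R_1=A+\sqrt{2(y_0+\sigma)/\mu}.$$
At step $n$, for $j=0,1,\dots$, we put

$$r_j=2^{-j}R_n,\quad \beta_j=\frac{r_j}{24\kappa},\quad \sigma_j=\sigma+3Mr_j^2,\quad \alpha_j=\frac{\mu\beta_j}{18\sigma_j},\quad q_j=\frac1{(j+1)(j+2)}.$$

*1. Estimate.* Let $z_{-1}=g_n$. Let $B_j$ be the closed ball with center $z_{j-1}$ and radius $r_j$, and let $\bar u$ be the projection of $u_n$ on $B_0$. Successively choose

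$$z_j\in\arg\min_{z\in B_j}\int\mathbf 1\{\bar u\in B_j\}\,\big(\|\bar u-z\|-r_j/4\big)_+^2\,w_n(du), \tag{4}$$

taking the minimizer nearest to $z_{j-1}$. Announce $\hat\theta_n=\lim_j z_j$. The limit exists, and $\|\hat\theta_n-z_j\|\le r_j$.

*2. Trial perturbation.* Draw a level $J$ with probabilities $q_j$ and, independently, a vector $\Delta$ uniform on the unit sphere. Measure $y_n$ at $x_n=z_J+\beta_J\Delta$.

*3. Reweighting.* Let $\psi$ be the projection of the real line on $[-1,1]$, and let

$$s_j(u)=\mathbf 1\{\bar u\in B_j\}\Big(1-\frac{r_j}{4\|\bar u-z_j\|}\Big)_+(\bar u-z_j).$$

Put

$$w_{n+1}(du)=\big(1+X_n(u)\big)w_n(du),\qquad X_n(u)=-\alpha_J\langle s_J(u),\Delta\rangle\,\psi(y_n/\sigma_J). \tag{5}$$

*4. Localization.* Let $R'=\sqrt{2(y_n+\sigma)/\mu}$. If $R'<R_n$, put $g_{n+1}=x_n$ and $R_{n+1}=R'+A$. Otherwise put $g_{n+1}=g_n$ and $R_{n+1}=R_n+A$.

By (2), (**C**), and (**D**), the ball $B_0$ always contains $\theta_n$.

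Projection on $B_j$ does not increase distances to points of $B_j$. Hence $z_j$ is also an unconstrained minimizer of the smooth convex function in (4), which gives $\int s_j\,dw_n=0$. Moreover, $\|s_j\|\le2r_j$ and

$$\alpha_jr_j=\frac{r_j^2}{432\kappa^2(\rho^2+3r_j^2)},\qquad c\,\ell(r_j)\le(\alpha_jr_j)^2\le C\ell(r_j). \tag{6}$$

Thus $|X_n|\le1/2$, and $w_{n+1}$ is again a probability measure.

In effect, each hypothesis bets that the functional decreases in its direction, and the center is placed where the bets balance. A hypothesis close to the center does not bet, which protects it from the bias of the perturbation.

## 4. ENTROPY BOUNDS ON THE RESIDUAL

We denote

$$K_T=-d\ln\int\exp\Big\{-\frac1d\sum_{n=1}^T\ell(\theta_n-u_n)\Big\}\pi(du),\qquad \Psi_n=\frac{\ell(e_n)}{\ln^2(3+R_n/\|e_n\|)},$$

with $\Psi_n=0$ if $e_n=0$. For every atom $u$ of $\pi$,
$$K_T\le\sum_{n\le T}\ell(\theta_n-u_n)+d\ln\frac1{\pi\{u\}}.$$
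Thus $K_T$ is at most an approximation error plus $d$ times a description length.

**Theorem 1.** *For any $\pi$, any admissible environment, and any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sum_{n=1}^T\Psi_n\le C\big(K_T+d\ln(1/\delta)\big)\quad\text{for all }T. \tag{7}$$

*Moreover, for each $\varepsilon\in(0,1]$, almost surely as $T\to\infty$,*

$$\mathcal E_T\le C\big(\varepsilon+\Lambda^2(\varepsilon)K_T/T\big)+o(1). \tag{8}$$

Let $\tau$ be the shift of sequences. For the realized increments $\zeta=(\zeta_1,\zeta_2,\dots)$, let $\mathcal V$ be the set of weak limit points of the empirical measures $T^{-1}\sum_{n=0}^{T-1}\delta_{\tau^n\zeta}$. This set is nonempty and consists of stationary laws.

**Theorem 2.** *There is a measure $\pi^\star$, depending only on $d,A,\rho$, such that in every admissible environment, almost surely,*

$$\limsup_{T\to\infty}\mathcal E_T\le C\sup_{\nu\in\mathcal V}D_\nu(d)\,\Lambda^2\big(D_\nu(d)\big). \tag{9}$$

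*If the increments are stationary and ergodic with law $\nu$, then $\mathcal V=\{\nu\}$ almost surely.*

We call the algorithm with $\pi=\pi^\star$ *universal*. Estimate (9) also applies to nonrandom drifts and to drifts that react to the estimates.

**Theorem 3.** *Let $M>\mu$, let $\nu$ be stationary, and let $D=D_\nu(1)>0$. Let the drift $\theta_n=S_n$ be generated according to $\nu$, independently of the algorithm. For each assertion below there is an admissible environment with this drift, independent identically distributed noise, and Hessian eigenvalues in $[\mu,M]$, in which the bound holds for every algorithm, even one that knows $\nu$.*

*(a) With $f_n$ allowed to depend on $\hat\theta_n$,*
$$\liminf_{T\to\infty}E\mathcal E_T\ge c\,D/\Lambda(D). \tag{10}$$

*(b) In a passive environment, $\liminf E\mathcal E_T$ is bounded below by a positive number independent of the algorithm.*

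*(c) If $\nu$ is ergodic and $\sup_n\|S_n\|\le R$ almost surely, then in a passive environment*
$$\liminf_{T\to\infty}E\mathcal E_T\ge \frac{c'D}{d\,\Lambda^4(D)},$$
*where $c'>0$ depends only on $\kappa$ and $R/\rho$.*

For every ergodic $\nu$, bounds (9) and (10) differ by logarithms, constants, and at most a factor $d$. Section 5 shows that this factor cannot be removed.

**Theorem 4.** *For every stationary $\nu$, $D_\nu(\lambda)\le\lambda h(\nu)$. If $M>\mu$ and $\nu$ is ergodic, the following are equivalent:*

*(i) $h(\nu)=0$;*

*(ii) the universal algorithm tracks exactly in every admissible environment whose increments have law $\nu$;*

*(iii) some algorithm, possibly designed for $\nu$, tracks exactly in every passive admissible environment whose increments have law $\nu$.*

The results also cover deterministic constraints. Let $\Xi$ be a closed shift-invariant set of increment sequences satisfying (**C**). The limit laws of a sequence in $\Xi$ are concentrated on $\Xi$. Hence the worst-case error on $\Xi$ is bounded on both sides by the suprema of the bounds (9) and (10) over the stationary laws on $\Xi$.

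By the variational principle [18], the supremum of $h(\nu)$ over these laws, or over the ergodic ones, is the topological entropy of $\Xi$. Thus, for $M>\mu$, *one algorithm can track all drifts from $\Xi$ exactly if and only if $\Xi$ has zero topological entropy.*

## 5. EXAMPLES

We call $\rho(\limsup\mathcal E_T)^{1/4}$ the level of the residual.

*Fast regular and chaotic motion.* In the plane, let
$$\theta_n=na+b(\cos\omega n^2,\ \sin\omega n^2),$$
with unknown $a,b,\omega$ subject to (**C**). The increments are a continuous function of an orbit of a skew shift of the torus, which has zero topological entropy. The universal algorithm tracks this drift exactly, however large the speed and the noise.

In contrast, let $\theta_{n+1}=2\theta_n \bmod 1$ with $\theta_0$ uniform on $[0,1)$. Each increment determines the state, so $h(\nu)=\ln2$. For $M>\mu$, exact tracking is impossible, even though the equation of motion is known. Scaling the trajectory down by any positive factor does not change this.

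*Slow motion.* Suppose that $E\|S_i\|^4\le3\varepsilon^4$ for $i\le k$. In (3), let $U$ be the drift sampled every $k$ steps and rounded to the lattice $(\varepsilon/\sqrt d)\mathbb Z^d$. In lattice units, the difference of successive samples has second moment $O(d)$, and hence entropy $O(d)$. Therefore
$$D_\nu(d)\le C(\varepsilon^4/\rho^4+d^2/k).$$

Let $A\le\rho$. For any drift, take $k=\lfloor\varepsilon/A\rfloor$. The level of the residual is then at most of order $(d^2\rho^4A)^{1/5}$, up to logarithms. For independent centered increments, as in the experiment of [1], take $k=\lfloor\varepsilon^2/A^2\rfloor$. This gives $(d^2\rho^4A^2)^{1/6}$. The same algorithm achieves both levels.

*Polynomial drift.* The proof of (7) uses $A$ only to keep $\theta_n$ in $B_0$. It remains valid if $A$ is replaced by known bounds $A_n$ of polynomial growth.

Let $\theta_n$ be a polynomial of degree at most $s$. Let $\pi$ give each rational polynomial of this degree a weight of at least a constant times a negative power of its height. Approximating the coefficients to within $T^{-s-1}$ gives $K_T=O(\ln T)$. For $n\le T$, either $\ell(e_n)\le1/T$ or $\ell(e_n)=O(\ln^2T)\Psi_n$. Hence $\sum_{n\le T}\ell(e_n)=O(\ln^3T)$ almost surely.

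*The role of the dimension.* If an ergodic drift stays on a known line, the one-dimensional algorithm gives (9) with $D_\nu(1)$ in place of $D_\nu(d)$. Thus (10) is sharp up to logarithms for such drifts.

For the other extreme, let $M>\mu$, and let $\theta_n$ be constant on blocks of $d^2$ steps with a uniform random phase. Let all coordinates of all block values be independent, with density proportional to $\cos^2(\pi t\sqrt d/(2\rho))$ on $|t|\le\rho/\sqrt d$. Rounding to $\rho d^{-3/4}\mathbb Z^d$ shows that $D_\nu(1)\le C\ln(2d)/d$.

Use the functions $\varphi(x;\theta_n)$ and the noise from the proof of Theorem 3. The Fisher information of the prior has trace $\pi^2d^2/\rho^2$, and each measurement adds at most $C/\rho^2$. By the van Trees inequality [19], $E\|e_n\|^2$ is at least $d^2$ divided by the total trace, and hence at least $c\rho^2$. The estimates may be projected on the ball of radius $\rho$, so Jensen's inequality gives $E\ell(e_n)\ge c$ for every algorithm. Here the optimal error is of order $dD_\nu(1)$, up to logarithms.

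## 6. CONCLUSIONS

Under bounded increments and almost arbitrary bounded noise, the attainable tracking accuracy is governed by the information that the drift generates. The speed bound enters (9) and (10) explicitly only through a logarithm. For stationary ergodic increments and $M>\mu$, exact tracking is possible precisely at zero entropy, and it requires no model of the drift.

The results concern time averages of a truncated loss. They do not assert mean-square stability at every step. The smallest possible logarithmic factors remain unknown. It is also open which classes of drifts allow the measure $w_n$ to be replaced by a statistic of small dimension.

## APPENDIX

**Proof of Theorem 1.** Let $\mathcal G_n$ be the $\sigma$-algebra of everything preceding the draw of $(J,\Delta)$ at step $n$, including $f_n$ and $v_n$. Fix $n$ and $u$, and put $t=\|\theta_n-\bar u\|$. Since $\theta_n\in B_0$, we have $t\le\|\theta_n-u_n\|$. Let $E_j$ denote expectation given $\mathcal G_n$ and $J=j$, and let $G_j=E_j(X_n-2X_n^2)$.

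(1) We estimate $G_j$, omitting the indices $n$ and $j$ where possible. The divergence theorem and the identity $E\Delta\Delta^{\mathrm T}=d^{-1}\mathrm{Id}$ give

$$E_jX=\frac{\alpha\beta}{d\sigma_j}\operatorname*{mean}_{\|x-z\|\le\beta}\mathbf 1\{|f(x)+v|<\sigma_j\}\langle\nabla f(x),-s\rangle,\qquad E_jX^2\le\frac{\alpha^2\|s\|^2}d. \tag{A.1}$$

If $s=0$, then $G_j=0$. Otherwise $p=\|\bar u-z\|$ satisfies $6\kappa\beta=r/4<p\le2r$.

Suppose first that $\beta\ge t$. For $\|x-z\|\le\beta$,
$$\|(x-\theta)-(z-\bar u)\|\le2\beta\le p/(3\kappa).$$
Hence $2p/3\le\|x-\theta\|\le2r+2\beta$, and by (2) the indicator in (A.1) equals one. By (**A**) and (**B**),

$$\langle\nabla f(x),z-\bar u\rangle\ge\|x-\theta\|\big(\mu\|x-\theta\|-2M\beta\big)\ge\tfrac29\mu p^2.$$

Since $-s=\|s\|(z-\bar u)/p$ and $\|s\|\le p$, we obtain $E_jX\ge4\alpha^2\|s\|^2/d$. Thus

$$G_j\ge2\alpha_j^2\|s_j\|^2/d\qquad\text{if }\beta_j\ge t. \tag{A.2}$$

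Suppose now that $\beta<t$. Then $r\le24\kappa t$ and $\|x-\theta\|\le\beta+2r+t\le50\kappa t$. Where the indicator is nonzero, $f(x)\le2\sigma_j$, so also $\|x-\theta\|\le2\sqrt{\sigma_j/\mu}$. From (**B**), (6), and (A.1),

$$-G_j\le\frac Cd\left(\frac{r^3\min\{t,\sqrt{\rho^2+r^2}\}}{(\rho^2+r^2)^2}+\ell(r)\right)\le\frac Cd\,\ell(t)\qquad\text{if }\beta_j<t. \tag{A.3}$$

The last step holds because the fraction is at most both $1$ and $r^3t/\rho^4$.

(2) We sum over the levels. If $\bar u$ belongs to all $B_j$, then $\hat\theta_n=\bar u$ and $\Psi_n\le\ell(t)$. Otherwise let $k\ge0$ be the first index with $\bar u\notin B_{k+1}$. Then $\bar u\in B_k$ and $\|\bar u-z_k\|>r_k/2$, so
$$\|s_k\|>r_k/4,\qquad \|\bar u-\hat\theta_n\|\le3r_k.$$

If $\beta_k<t$, then $\|e_n\|\le73\kappa t$ and $\Psi_n\le C\ell(t)$.

If $\beta_k\ge t$, then $\|e_n\|\le4r_k$ and $2^k\le4R_n/\|e_n\|$. By (A.2) and (6),
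$$q_kG_k\ge\frac{c\,\ell(r_k)}{d(k+2)^2}\ge\frac{c\Psi_n}d.$$

In all cases, (A.2) and (A.3) yield
$$\sum_jq_jG_j\ge\big(c_1\Psi_n-C_1\ell(t)\big)/d,$$
where $c_1>0$ and $C_1\ge2$ depend only on $\kappa$. Since $(1+X)^{-1}\le1-X+2X^2$ for $|X|\le1/2$,

$$E\big\{(1+X_n(u))^{-1}\mid\mathcal G_n\big\}\le\exp\big\{-(c_1\Psi_n-C_1\ell(\theta_n-u_n))/d\big\}. \tag{A.4}$$

(3) Put

$$W_T(u)=\prod_{n\le T}(1+X_n(u)),\qquad Z_T(u)=\frac1{W_T(u)}\exp\Big\{\frac1d\sum_{n\le T}\big(c_1\Psi_n-C_1\ell(\theta_n-u_n)\big)\Big\}.$$

By (A.4), $\bar Z_T=\int Z_T\,d\pi$ is a nonnegative supermartingale with $\bar Z_0=1$. Also $\int W_T\,d\pi=1$, since $w_{T+1}$ is a probability measure. Jensen's inequality with exponent $C_1/2$ and the Cauchy–Schwarz inequality give

$$\exp\Big\{\frac{c_1\sum_{n\le T}\Psi_n-C_1K_T}{2d}\Big\}\le\int\sqrt{Z_TW_T}\,d\pi\le\sqrt{\bar Z_T}.$$

The maximal inequality $\mathrm P\{\sup_T\bar Z_T\ge1/\delta\}\le\delta$ now proves (7).

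(4) It remains to control $R_n$. Put $\chi_0=16\sqrt\kappa$ and $\bar R=\chi_0(A+\rho)/\varepsilon$. Call step $n$ *loose* if $R_n\ge2\bar R$ and $\|e_n\|\le R_n/\chi_0$. By (2) and the bound $\|x_n-\hat\theta_n\|\le2r_J$,

$$R_{n+1}\le A+\sqrt\kappa\,(\|e_n\|+2r_J+2\rho).$$

On a loose step with $2^{-J}\le1/\chi_0$, this gives $R_{n+1}\le R_n/2$.

The nonnegative quantity $V_n=\ln\max\{1,R_n/\bar R\}$ decreases by at least $\ln2$ on each such step. On any step it increases by at most $A/\bar R\le\varepsilon$. Hence there are at most $(V_1+\varepsilon T)/\ln2$ such steps up to time $T$.

The event $2^{-J}\le1/\chi_0$ is independent of $\mathcal G_n$ and has probability at least $c$. By the strong law for bounded martingale differences, the number of loose steps is at most $C\varepsilon T+o(T)$ almost surely.

On a step that is not loose, either $\ell(e_n)\le\varepsilon$ or
$$R_n/\|e_n\|\le\max\{\chi_0,\ 2\bar R/(\rho\varepsilon^{1/4})\}.$$
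In the second case, $\ell(e_n)\le C\Lambda^2(\varepsilon)\Psi_n$. By (7), $\sum_{n\le T}\Psi_n\le CK_T+O(1)$ almost surely. Summation gives (8). ∎

**Proof of Theorem 2.** Consider triples $(L,i,Q)$, where $0\le i<L$ and $Q$ is a distribution on $(\mathbb R^d)^L$ with finitely many rational atoms and rational weights. Each triple defines a random trajectory:

$$u_n=0\ \ (n\le i),\qquad u_{i+kL+m}=\Gamma_k+U^{(k)}_m\ \ (k\ge0,\ 1\le m\le L).$$

The blocks $U^{(k)}$ are independent with law $Q$. The sequence $\Gamma_k$ is an independent random walk on $(\rho/L)\mathbb Z^d$ whose initial law has full support. Its steps are uniform on the $N_L\le(2L^2A/\rho+3)^d$ lattice points of maximum norm at most $LA+\rho/L$. Let $\pi^\star$ be a mixture of these countably many laws with positive weights.

Put
$$\Phi_Q(\zeta)=-d\ln\int\exp\Big\{-\frac1d\sum_{m=1}^L\ell(S_m-U_m)\Big\}Q(dU).$$
This function is continuous and takes values in $[0,L]$.

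Restrict the integral defining $K_T$ to one component of $\pi^\star$, and to the event that each relevant $\Gamma_k$ is the rounding of $\theta_{i+kL}$ to the lattice. The rounding error is at most $\rho\sqrt d/(2L)$, and $\ell$ is $(4/\rho)$-Lipschitz. Therefore

$$K_T\le O(1)+\sum_{k:\,i+kL<T}\big(\Phi_Q(\tau^{i+kL}\zeta)+2\sqrt d+d\ln N_L\big). \tag{A.5}$$

Choose a subsequence of times along which $\mathcal E_T$ tends to its upper limit and the empirical measures converge to some $\nu\in\mathcal V$. Averaging (A.5) over $i$ gives, along this subsequence,

$$\limsup K_T/T\le\big(E_\nu\Phi_Q+2\sqrt d+d\ln N_L\big)/L.$$

The admitted measures $Q$ are weakly dense. By bounded convergence, the inequality therefore holds for every distribution $Q$.

For $U$ in (3), take $Q$ to be its marginal law. The Gibbs inequality
$$-\ln\int e^{-F}dQ\le\int F\,dP+\mathrm{KL}(P\|Q),$$
applied to the conditional law $P$ of $U$ given $S_1,\dots,S_L$, yields
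$$E_\nu\Phi_Q\le E\sum_{m\le L}\ell(S_m-U_m)+d\,I(S_1,\dots,S_L;U).$$

Since $\ln N_L=o(L)$, we get $\limsup K_T/T\le D_\nu(d)$ along the subsequence. Inequality (8) holds almost surely for all rational $\varepsilon$ at once. Letting $\varepsilon\to D_\nu(d)$ gives (9). The last assertion is the ergodic theorem. ∎

**Proof of Theorem 3.** (1) We construct functions that reveal their minimum only near a prescribed center. Let $m=(\mu+M)/2$. Fix a smooth function $\chi$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. For $N\ge2$, put

$$\varphi(\xi;e)=\frac m2\|\xi\|^2-m\Big(\langle e,\xi\rangle-\frac12\|e\|^2\Big)\chi\Big(\frac{\|\xi\|}{N\|e\|}\Big),\qquad\varphi(\xi;0)=\frac m2\|\xi\|^2.$$

The Hessian of the second term vanishes outside the shell $N\|e\|\le\|\xi\|\le2N\|e\|$. Inside the shell, its norm is at most an absolute constant times $m/N$. Choose $N=N(\kappa)$ so that the eigenvalues of $\nabla_\xi^2\varphi$ lie in $[\mu,M]$.

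Near $\xi=e$ the function equals $m\|\xi-e\|^2/2$, so its minimum is zero and is attained at $e$. Differentiation in $e$ gives $\|\nabla_e\varphi\|\le CM\|e\|$, uniformly in $\xi$. Consequently,

$$|\varphi(\xi;e)-\varphi(\xi;e')|\le CM\|e-e'\|\,(\|e\|+\|e'\|). \tag{A.6}$$

(2) Let the noise have density $p(v)=\sigma^{-1}\cos^2(\pi v/(2\sigma))$ on $[-\sigma,\sigma]$, and write $p_s=p(\cdot-s)$. Since $\int((\sqrt p)')^2=\pi^2/(4\sigma^2)$,
$$\int(\sqrt{p_s}-\sqrt p)^2\le\min\{2,\pi^2s^2/(4\sigma^2)\}.$$

For $H>0$ and $\delta\in(0,1)$, let $\bar p$ be the mixture of $p$, with weight $1-\delta$, and the uniform density on $[-\sigma-H,\sigma+H]$. Then $\int(\sqrt p-\sqrt{\bar p})^2\le2\delta$. For $|s|\le H$, also $p_s/\bar p\le2(\sigma+H)/(\sigma\delta)$.

The elementary inequality $t\ln t-t+1\le(2+\ln_+t)(\sqrt t-1)^2$, compare [20], now gives

$$\mathrm{KL}(p_s\|\bar p)\le C\ln\frac{3+H/\sigma}\delta\,\big(\delta+\min\{1,s^2/\sigma^2\}\big),\qquad |s|\le H. \tag{A.7}$$

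(3) We localize the drift at a small cost in information. Let $\Gamma_k$ be $\theta_{kL}$ rounded to $(A/\sqrt d)\mathbb Z^d$. For $kL<n\le(k+1)L$, the point $\theta_n$ lies in the ball $\mathcal B_n$ with center $\Gamma_k$ and radius $R=(L+1)A$.

Each difference $\Gamma_{k+1}-\Gamma_k$ takes at most $(2L\sqrt d+3)^d$ values. Take $L=\lceil Cd^2/D^2\rceil$ with $C$ large enough. Then the collection $\Gamma$ of centers needed up to time $T$ has entropy at most $TD/4$.

Let $\tilde\theta_n$ be the projection of $\hat\theta_n$ on $\mathcal B_n$. The environment uses $f_0=\varphi(\cdot\,;0)$ and
$$f_n(x)=\varphi(x-o_n;\theta_n-o_n),$$
with centers $o_n\in\mathcal B_n$ specified below. Put
$$a_n=\|\theta_n-\tilde\theta_n\|/\rho,\qquad b_n=\|\theta_n-o_n\|/\rho.$$

Suppose that $o_n$ is determined by $\Gamma$, the internal randomness of the algorithm, and the past measurements. Given these data, $x_n$ and $\tilde\theta_n$ are also determined. Compare the law of $y_n$, given these data and the drift, with the density $\bar p$ shifted by $\varphi(x_n-o_n;\tilde\theta_n-o_n)$. By (A.6), the two shifts differ by at most $C\sigma a_n(a_n+b_n)$. This is at most $H=C\sigma R^2/\rho^2$.

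Conditional mutual information does not exceed the mean divergence from any reference law determined by the conditioning. The chain rule, data processing, and (A.7) therefore give

$$\frac1TI(\theta_1,\dots,\theta_T;\hat\theta_1,\dots,\hat\theta_T)\le\frac D4+C\ln\frac{3+R/\rho}\delta\,(\delta+F_T),$$

where
$$F_T=\frac1T\sum_{n\le T}E\min\{1,a_n^2(a_n+b_n)^2\}.$$

Take $\delta=cD/\Lambda(D)$, with $c$ so small that the term containing the factor $\delta$ is at most $D/4$. The logarithm is then at most $C\Lambda(D)$. Using $U_n=\hat\theta_n$ in (3), we obtain

$$D/2-o(1)\le E\mathcal E_T+C\Lambda(D)F_T. \tag{A.8}$$

(4) For (a), take $o_n=\tilde\theta_n$. Then $b_n=a_n$ and $F_T\le4E\mathcal E_T$, so (A.8) gives (10).

For (b), let $o_n$ be the center of $\mathcal B_n$. This environment is passive. Since $a_n+b_n\le4R/\rho$, Jensen's inequality gives
$$F_T\le(1+16R^2/\rho^2)\sqrt{E\mathcal E_T}.$$
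The assertion follows from (A.8).

For (c), omit $\Gamma$ and let $\mathcal B_n$ be the ball of the given radius $R$ about zero. Constants may now depend on $R/\rho$. The environment runs a private copy of the universal algorithm, which measures the same $f_n$ with its own independent noise and randomization. Let $o_n$ be the estimate of this copy, projected on $\mathcal B_n$. The resulting environment is passive for the algorithm under test.

In Item 3, add the randomness and measurements of the copy to the data. Each step now contains two measurements with independent noises. The same divergence bound applies to each, so (A.8) remains valid.

Let $\mathcal E_T'$ be the error of the copy. Since $a_n,b_n\le2R/\rho$, the Cauchy–Schwarz inequality gives
$$F_T\le C\Big(E\mathcal E_T+\sqrt{E\mathcal E_T\cdot E\mathcal E'_T}\Big).$$
The copy faces an admissible environment, so Theorem 2 and Fatou's lemma give $\limsup E\mathcal E_T'\le CdD\Lambda^2(D)$. Substitution in (A.8) proves (c). ∎

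**Proof of Theorem 4.** Fix $\gamma>0$ and $L$. Round each increment to a finite set with accuracy $\gamma/L$. The rounded process has entropy rate at most $h(\nu)$. Round each $S_{kL}$ to a lattice with accuracy $\gamma$, which costs $O(\ln L)$ nats per block. These data determine every $S_n$ to within $2\gamma$. Hence
$$D_\nu(\lambda)\le\ell(2\gamma)+\lambda h(\nu)+O(L^{-1}\ln L).$$
Letting $L\to\infty$ and then $\gamma\to0$ proves the first assertion. Together with Theorem 2, it shows that (i) implies (ii). Clearly (ii) implies (iii).

Assume (iii). Exact tracking implies $E\mathcal E_T\to0$, so $D_\nu(1)=0$ by Theorem 3(b). Thus there are lengths $L\to\infty$ and vectors $U$ in (3) for which both the total loss and the information are $o(L)$. In particular, with $U_0=0$, the difference $U_n-U_{n-1}$ approximates $\zeta_n$ in probability, on average over $n\le L$.

Let $P$ be a Borel function with $k$ values, and let $0<\gamma<1/2$. Choose compact subsets of its level sets with total probability at least $1-\gamma$. These sets are at positive distances from one another. Estimate $P(\zeta_n)$ by the label of the set nearest to $U_n-U_{n-1}$. The average probability of error is at most $\gamma+o(1)$.

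By Fano's inequality and the bound $o(L)$ on the information, the entropy rate of $P(\zeta_n)$ is at most
$$-\gamma\ln\gamma-(1-\gamma)\ln(1-\gamma)+\gamma\ln k.$$
Letting $\gamma\to0$ shows that this rate is zero for every $P$. Hence $h(\nu)=0$. ∎

## REFERENCES

1. Vakhitov, A.T., Granichin, O.N., and Gurevich, L.S., Algorithm for Stochastic Approximation with Trial Input Perturbation in the Nonstationary Problem of Optimization, *Autom. Remote Control*, 2009, vol. 70, no. 11, pp. 1827–1835.
2. Granichin, O.N. and Polyak, B.T., *Randomized Algorithms of Estimation and Optimization under Almost Arbitrary Noise* (in Russian), Moscow: Nauka, 2003.
3. Polyak, B.T. and Tsybakov, A.B., Optimal Order of Accuracy of Search Algorithms in Stochastic Optimization, *Probl. Inf. Transm.*, 1990, vol. 26, no. 2, pp. 126–133.
4. Spall, J.C., Multivariate Stochastic Approximation Using a Simultaneous Perturbation Gradient Approximation, *IEEE Trans. Automat. Control*, 1992, vol. 37, pp. 332–341.
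5. Granichin, O. and Amelina, N., Simultaneous Perturbation Stochastic Approximation for Tracking under Unknown but Bounded Disturbances, *IEEE Trans. Automat. Control*, 2015, vol. 60, pp. 1653–1658.
6. Katkovnik, V.Ya. and Kheisin, V.E., Dynamic Stochastic Approximation of Polynomial Drifts, *Autom. Remote Control*, 1979, no. 5, pp. 700–708.
7. Besbes, O., Gur, Y., and Zeevi, A., Non-stationary Stochastic Optimization, *Oper. Res.*, 2015, vol. 63, pp. 1227–1244.
8. Liu, X., Baudry, D., Zimmert, J., Rebeschini, P., and Akhavan, A., Non-stationary Bandit Convex Optimization: A Comprehensive Study, arXiv:2506.02980, 2025.
9. Min, S. and Russo, D., An Information-Theoretic Analysis of Nonstationary Bandit Learning, arXiv:2302.04452, 2023.
10. Furstenberg, H., Disjointness in Ergodic Theory, Minimal Sets, and a Problem in Diophantine Approximation, *Math. Systems Theory*, 1967, vol. 1, pp. 1–49.
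11. Weissman, T. and Merhav, N., Universal Prediction of Individual Binary Sequences in the Presence of Noise, *IEEE Trans. Inf. Theory*, 2001, vol. 47, pp. 2151–2173.
12. Horstein, M., Sequential Transmission Using Noiseless Feedback, *IEEE Trans. Inf. Theory*, 1963, vol. 9, pp. 136–143.
13. Freund, Y., Schapire, R.E., Singer, Y., and Warmuth, M.K., Using and Combining Predictors That Specialize, *Proc. 29th ACM Symp. Theory Comput.*, 1997, pp. 334–343.
14. Van Erven, T. and Koolen, W.M., MetaGrad: Multiple Learning Rates in Online Learning, *Adv. Neural Inf. Process. Syst.*, 2016, vol. 29.
15. Flaxman, A.D., Kalai, A.T., and McMahan, H.B., Online Convex Optimization in the Bandit Setting: Gradient Descent without a Gradient, *Proc. 16th ACM–SIAM Symp. Discrete Algorithms*, 2005, pp. 385–394.
16. Ziv, J., Distortion-Rate Theory for Individual Sequences, *IEEE Trans. Inf. Theory*, 1980, vol. 26, pp. 137–143.
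17. Raginsky, M. and Rakhlin, A., Information-Based Complexity, Feedback and Dynamics in Convex Programming, *IEEE Trans. Inf. Theory*, 2011, vol. 57, pp. 7036–7056.
18. Walters, P., *An Introduction to Ergodic Theory*, New York: Springer, 1982.
19. Gill, R.D. and Levit, B.Y., Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound, *Bernoulli*, 1995, vol. 1, pp. 59–79.
20. Birgé, L. and Massart, P., Minimum Contrast Estimators on Sieves: Exponential Bounds and Rates of Convergence, *Bernoulli*, 1998, vol. 4, pp. 329–375.
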